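# A Distribution-Free Limit Law for the Uniform Fourier Dependence Measure in Nearly Linear Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

The uniform Fourier dependence measure (UFDM) is the largest discrepancy between a joint characteristic function and the product of its marginals. Daniušis, Juneja, Kuzma and Marcinkevičius, who introduced it, asked for the limit distribution of its estimator. We determine this distribution under independence, allowing the dimension $d$ to grow with the sample size $n$ up to $d\log d=o(n)$. For whitened data and a growing frequency window, the limit is Gumbel. Its centring is explicit and is the same for a broad class of sub-Gaussian marginals. This gives an affine-invariant independence test that needs no permutations and detects any fixed dependence hidden in unknown linear projections. The dimension range is optimal for affine-invariant tests up to the logarithm. The main tool is a Kac–Rice estimate with relative error $o(1)$ for a high-dimensional non-Gaussian empirical field.

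**Keywords:** statistical dependence; characteristic functions; uniform norm; independence testing; Gumbel law; Kac–Rice formula

## 1. Introduction

A dependence measure becomes a statistical test once its distribution under independence is known. Daniušis et al. [1] calibrate UFDM by permutations, and each permutation requires a new non-convex maximisation. They leave the limit distribution open and note that it would help in studying larger dimensions.

In this paper, we find the null limit distribution in both fixed and growing dimension. We first state the setting and review earlier work (Section 2). Section 3 gives the results, Section 4 discusses their scope, and Appendix A contains the proofs. The main contributions are as follows:

- **Limit law.** We give an explicit function $N_n$, depending only on the sample size, the dimensions and the window radius, that transforms the empirical UFDM into an asymptotically standard exponential variable (Theorem 1).
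- **Consequences for testing.** We determine exactly when a simpler closed form can replace $N_n$ (Corollary 1). We also show that the resulting test detects hidden dependence of any form from a nearly linear number of observations (Proposition 2).

### 1.1. Characteristic Functions

Let $Z_j=(X_j,Y_j)$, $j\le n$, be i.i.d. copies of $Z=(X,Y)\in\mathbb R^p\times\mathbb R^q$. For $\gamma=(\alpha,\beta)$, put

$$\phi(\gamma)=\mathbb Ee^{i\gamma\cdot Z},\qquad \phi_n(\gamma)=\frac1n\sum_{j}e^{i\gamma\cdot Z_j},\qquad \Delta(\gamma)=\phi(\gamma)-\phi(\alpha,0)\phi(0,\beta),$$

and define $\Delta_n$ from $\phi_n$ in the same way. Let $\hat\Sigma_X,\hat\Sigma_Y$ be the sample covariance matrices, with divisor $n$. We study

$$U_n=\sup_{\gamma\in\mathcal W}|\Delta_n(\gamma)|,\qquad \mathcal W=\{\gamma:\alpha^T\hat\Sigma_X\alpha+\beta^T\hat\Sigma_Y\beta<t^2\}.\tag{1}$$

This is the estimator (12) of [1] applied to whitened data. It is invariant under invertible affine maps of $X$ and of $Y$. Throughout,

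$$d=p+q,\qquad D=d+1,\qquad L=d\log t,\qquad (n)_k=n(n-1)\cdots(n-k+1).$$

### 1.2. Assumptions

The dimensions, the radius $t$ and the law of $Z$ may depend on $n$. We always assume

$$\frac{\log t}{\log d}\to\infty,\qquad L=o(n).\tag{2}$$

For fixed $d$, this is exactly the range in which [1] proves consistency. A suitable $t$ exists if and only if $d\log d=o(n)$; one choice is $\log t=\sqrt{(n/d)\log d}$.

Under independence, standardise $X$ and $Y$ to have mean zero and identity covariance. We assume the following, for a constant $K\ge1$ and a sequence $\Lambda=\Lambda_n\ge 1$.

- **(C1)** $\mathbb Ee^{v\cdot Z}\le e^{K|v|^2}$ for all $v$.
- **(C2)** For unit $v$, the variable $v\cdot Z$ has a density bounded by $K$. For all $v$, the total variation distance satisfies $\mathrm{TV}(Z,Z+v)\le d^K|v|^{1/K}$.
- **(C3)** $\operatorname{Var}(Z^TBZ)\le\Lambda\|B\|_F^2$ for all matrices $B$, and $\Lambda d=o(n)$.

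Diagonalising a symmetric $B$ shows that (C1) allows $\Lambda=O(d)$. Thus (C3) is automatic when $d^2=o(n)$.

All three conditions hold, with bounded $\Lambda$, if $X$ and $Y$ are invertible affine images of vectors with independent, standardised, uniformly sub-Gaussian coordinates whose densities have uniformly bounded variation. For the density bound, see [2].

## 2. Previous Work

**Suprema of Fourier statistics.** Csörgő and Totik [3] determined the windows on which the empirical characteristic function is uniformly consistent. Csörgő [4] studied the independence process in fixed dimension, where its Gaussian limit depends on the marginals. Davis and Mikosch [5] proved a Gumbel law for the maximum of a non-Gaussian periodogram, and Baluev [6] approximated the significance of periodogram peaks by Rice's method.

**Pivotal independence tests.** Multivariate ranks give consistent distribution-free tests in fixed dimension [7,8]. Sample splitting gives pivotal tests whose power depends on a trained classifier [9]. Distance correlation has a normal limit in high dimension. It reduces to a measure of linear dependence when the dimensions grow quickly [10], and Gao et al. [11] prove power against a class of purely nonlinear alternatives when $p=q=o(\sqrt n)$.

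**High-dimensional maxima.** For a maximum of $M$ sample means, the sharp Gaussian approximation bounds require $(\log M)^3=o(n)$, or $(\log M)^2=o(n)$ in favourable cases [12]. For (1), $\log M$ is of order $L$, so these bounds do not reach $d\ge\sqrt n$. Kac–Rice analyses of empirical risks give exponential growth rates for numbers of critical points [13,14], and the universality theorem of [15] concerns the leading order of the optimum. Subag and Zeitouni [16] obtained Gumbel fluctuations in growing dimension for the Gaussian spherical spin glass.

### Motivation

We will see that $U_n$ has size $\sqrt{L/n}$ and fluctuations of size $1/\sqrt{nL}$. Calibration therefore requires the expected number of high peaks up to a factor $1+o(1)$, for unknown marginals. To our knowledge, this precision was not available in nearly linear dimension.

The proof borrows four ideas: the signed count of critical points [17], second-order concentration [18,19], the separation of resonant frequencies in the method of moments [20], and Lindeberg replacement for a smoothed maximum [21].

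## 3. Limit Law

Let $\mathcal R=[\frac12\sqrt{L/n},\,2\sqrt{L/n}]$, and put

$$G(\lambda,s)=\frac1{2\pi}\int_0^{2\pi}e^{\lambda\cos\theta-\frac s2\sin^2\theta}\,d\theta,\qquad \Psi=D\log\partial_\lambda G+(n-D)\log G.$$

**Definition 1.** *For $r\in\mathcal R$, let $(\lambda,s)$ be the critical point of $\Psi(\lambda,s)+\frac D2\log s-n\lambda r$ in $[r,3r]\times[D/n,3D/n]$. The peak count is*

$$N_n(r)=\frac{t^d}{\Gamma(1+d/2)}\,\frac{(n)_D}{\sqrt{(n)_{p+1}(n)_{q+1}}}\Big(\frac{ens}{2D}\Big)^{D/2}\frac{e^{\Psi(\lambda,s)-n\lambda r}}{\lambda}.\tag{3}$$

*Set $N_n=\infty$ to the left of $\mathcal R$ and $N_n=0$ to its right. The closed-form peak count is*

$$N_\infty(x)=\frac{t^d\,y^d\,e^{y^2-2xy}}{2\Gamma(1+d/2)},\qquad y=\frac{x+\sqrt{x^2-2D}}2.\tag{4}$$

**Proposition 1.** *For large $n$, the following hold uniformly in $r\in\mathcal R$.*

1. *The critical point exists and is unique. Moreover, $\lambda\sim2r$, $s\sim2D/n$, and $\lambda$ increases with $r$.*
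2. *$(\log N_n)'(r)=-(2+o(1))nr$.*
3. *$\log N_n(r)=\log N_\infty(\sqrt n\,r)-(1+o(1))nr^4/4+o(1)$.*
4. *$\log N_n(r)=L-nr^2+o(L)$. Hence $N_n(b_n)=1$ has a unique solution, and $b_n\sim\sqrt{L/n}$.*

**Proof.** See Appendix A.1. □

**Theorem 1.** *Let $X$ and $Y$ be independent, and assume (2) and (C1)–(C3). Then, for every real $x$,*

$$\Pr\big(n(U_n^2-b_n^2)\le x\big)\to e^{-e^{-x}}.$$

*Equivalently, $N_n(U_n)$ converges in distribution to a standard exponential variable, and the p-value*

$$P_n=1-e^{-N_n(U_n)}$$

*is asymptotically uniform on $[0,1]$.*

**Proof.** See Appendices A.2–A.5. □

No balance between $p$ and $q$ is required. In particular, $Y$ may be scalar.

**Interpretation via peaks.** At high frequencies, the phases $\gamma\cdot Z_j$ are almost uniform, and the peaks of $|\Delta_n|$ behave like Poisson points. The quantity $N_n(r)$ is the mean number of peaks above $r$, with $\pm\gamma$ counted once. The shape of an individual peak depends on the marginals, but this dependence averages out of the count.

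### 3.1. The Closed Form

Formula (4) describes the Gaussian regime, in which $n$ is much larger than $L$. Its range of validity is sharp.

**Corollary 1.** *Under the assumptions of Theorem 1, suppose $L^2/n\to a\in[0,\infty]$. If $a<\infty$, then $N_\infty(\sqrt n\,U_n)$ converges to an exponential variable with mean $e^{a/4}$. If $a=\infty$, it tends to infinity in probability. Thus (4) calibrates the test correctly if and only if $d\log t=o(\sqrt n)$.*

**Proof.** Theorem 1 gives $nU_n^2/L\to1$ in probability. Now apply Proposition 1(3) and Theorem 1. □

### 3.2. Independence Testing

**Proposition 2.** *Assume (2), and let $Z$ have any law with finite second moments. Suppose that deterministic frequencies $\gamma_n=(\alpha_n,\beta_n)$ satisfy*

$$\operatorname{Var}(\alpha_n\cdot X)+\operatorname{Var}(\beta_n\cdot Y)=o(t^2),\qquad|\Delta(\gamma_n)|\ge(1+\varepsilon)\sqrt{L/n}$$

*for a fixed $\varepsilon>0$. Then $P_n\to0$ in probability.*

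**Proof.** By Markov's inequality, $\gamma_n\in\mathcal W$ with probability tending to one. Also, $\Delta_n(\gamma_n)=\Delta(\gamma_n)+O_P(n^{-1/2})$. Since $L\to\infty$, Proposition 1(4) applies. □

**Hidden dependence.** Suppose that $(A_nX,B_nY)$ has a fixed dependent law, for arbitrary unknown matrices $A_n,B_n$. Choose a frequency $(\alpha_0,\beta_0)$ at which its characteristic function does not factorise. Proposition 2 applies to $\gamma_n=(A_n^T\alpha_0,B_n^T\beta_0)$, so the test detects this dependence whenever $d\log d=o(n)$.

**Remark on the dimension range.** If $p\ge n-1$, any two samples of $X$ in general position are related by an invertible affine map. When $X$ has a density, an affine-invariant test then ignores the $X$-sample and cannot detect dependence. Our range is therefore optimal up to the factor $\log d$.

## 4. Conclusions

**Results.** The empirical UFDM has an explicit distribution-free null limit, from fixed dimension up to $d\log d=o(n)$. The test requires one maximisation and the solution of two scalar equations.

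**Limitations.** Theorem 1 concerns the global supremum and does not give an efficient way to find it. A local search within $\mathcal W$ gives an asymptotically conservative test, to which Proposition 2 need not apply. Fixed windows, heavy tails and discrete marginals are not covered. We give no convergence rate and have not examined finite-sample accuracy.

**Future work.** It remains open whether (C3) is necessary, and what the limit is for fixed $t$ when $d$ is proportional to $n$.

## Appendix A

The positive constants $C,c$ may change from line to line and depend only on $K$ and other fixed parameters. We write $\mathbb T=\mathbb R/2\pi\mathbb Z$ and $h_0=\sqrt{nL}$, so that $d\ll L\ll h_0\ll n$.

### Appendix A.1. Proof of Proposition 1

Let $w=(w_1,w_2)$ be uniform on the unit circle when $k=0$, and on the unit disc when $k=1$. Put

$$f_k(\zeta,x)=\mathbb Ee^{\zeta w_1+ixw_2},\qquad G_k(\zeta,s)=\mathbb Ee^{\zeta w_1-sw_2^2/2}.$$

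Then $G_0=G$. The divergence theorem gives $\partial_\zeta f_0=\frac\zeta2f_1$, and hence $\partial_\zeta G=\frac\zeta2G_1$. Therefore

$$\Psi(\zeta,s)=D\log(\zeta/2)+\tfrac n4(\zeta^2-s)+\Xi(\zeta^2,s),\tag{A1}$$

where $\Xi/n$ is analytic and bounded in a fixed neighbourhood of the origin, and

$$\Xi(v,s)=-\tfrac n{64}v^2+O\big((D+n|s|)(|v|+|s|)+n|v|^3\big).$$

Replace $\Xi$ by $\vartheta\Xi$, with $0\le\vartheta\le1$, and write $\lambda=ra$, $s=Db/n$. The critical point equations become

$$a=\frac{2-2D/(nr^2a)}{1+4\vartheta\Xi_v/n},\qquad b=\frac2{1-4\vartheta\Xi_s/n}.$$

On $[1,3]^2$, the right-hand sides tend to $2$, and their derivatives in $a$, $b$ and $\log r$ tend to zero. The contraction principle gives Property 1 and $\lambda'(r)\to2$. By stationarity, $(\log(\lambda N_n))'=-n\lambda$, which gives Property 2.

At $\vartheta=0$, the solution is $s=2D/n$ and $\lambda=2y/\sqrt n$, with $y$ as in (4) for $x=\sqrt n\,r$. Formula (3) then equals $N_\infty(x)e^{O(d^2/n)}$. The derivative of the critical value in $\vartheta$ is $\Xi(\lambda^2,s)=-(1+o(1))nr^4/4$. Since $d^2/n=o(nr^4)$, Property 3 follows. Property 4 follows from Property 3 and Stirling's formula. □

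For later use, let $h=nr$ and define

$$\rho_0(h)=(n)_D\Big(\frac{es}{2\pi D}\Big)^{D/2}\frac{e^{\Psi(\lambda,s)-\lambda h}}{\lambda\sqrt{\pi n}},\qquad V=\frac{\pi^{d/2}t^d}{\Gamma(1+d/2)}\frac{n^{(d+2)/2}}{\sqrt{(n)_{p+1}(n)_{q+1}}}.$$

Then $N_n(r)=\pi V\rho_0(nr)$ and $(\log(\lambda\rho_0))'=-\lambda$. Since $\lambda$ is increasing, for $h,h'\in[h_0/2,2h_0]$ we have

$$\rho_0(h)=e^{-h^2/n+o(L)},\qquad \rho_0(h')\le C\rho_0(h)e^{-\lambda(h'-h)},\tag{A2}$$

where $\lambda$ corresponds to $h$. Also, $\rho_0(h')\sim\rho_0(h)$ if $\lambda|h'-h|\to0$.

By Proposition 1, Theorem 1 is equivalent to the following statement:

$$N_n(r_n)\to\mu\in(0,\infty)\quad\Longrightarrow\quad\Pr(U_n\le r_n)\to e^{-\mu}.\tag{A3}$$

### Appendix A.2. The Density of Peaks

In Appendices A.2–A.4 we assume additionally that

$$\log t/\log n\to\infty,\qquad\text{so that}\qquad n^{O(d)}=e^{o(L)}.\tag{A4}$$

Appendix A.5 removes this assumption.

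By affine invariance, we take $Z$ standardised. Put $z=(Z,1)\in\mathbb R^D$ and $z_j=(Z_j,1)$. Then $\mathbb Ezz^T=I$ and $\operatorname{Var}(z^TBz)\le C\Lambda\|B\|_F^2$. For a $D$-element subset $J$ of $\{1,\dots,n\}$, let $z_J$ be the matrix with columns $z_j$, $j\in J$.

**Lemma A1.** *Let $\varpi_{kk'}$, for $k,k'\in\{0,1\}$, be complex functions of $z$ with mean one, bounded by a constant. Put $M_{kk'}=\mathbb E\varpi_{kk'}zz^T$, and suppose that $|\operatorname{tr}(M_{kk'}-I)|\le\delta$ and $\|M_{kk'}-I\|_F\le\delta$. Let*

$$e(J,J')=\frac1{D!^2}\,\mathbb E\Big[\det(z_J)^2\det(z_{J'})^2\prod_{j=1}^n\varpi_{1_J(j),1_{J'}(j)}(z_j)\Big].$$

*Then the average of $|e(J,J')-1|$ over all $J,J'$ is at most $(1+C\Lambda D/n)e^{C(\delta+\delta^2)}-1$.*

**Proof.** Consider the symmetric multilinear form $\mathcal D(A_1,\dots,A_D)=\partial_{A_1}\cdots\partial_{A_D}\det$. It satisfies $\det(z_J)^2=\mathcal D((z_jz_j^T)_{j\in J})$. We give tensors their Euclidean norm.

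By the singular value decomposition, $\|\nabla^l\det(A)\|$ is at most $\sqrt{(D)_l\,l!}$ times the product of the $D-l$ largest singular values of $A$. Using $x\le e^{(x^2-1)/2}$, we get, for complex $E$,

$$\|\nabla^l\det(I+E)\|\le C_l\,e^{|\operatorname{tr}E|+\|E\|_F^2/2},\qquad C_l=\sqrt{(D)_l\,l!\,e^l}.$$

Let $E_1,\dots,E_{D-l}$ have absolute trace and Frobenius norm at most $\delta$. Expand $\mathcal D(\cdot,I+E_1,\dots,I+E_{D-l})$, where the dot denotes $l$ free arguments. There are $\binom{D-l}i$ terms containing $i$ of the matrices $E_j$. Each is $(D-l-i)!$ times the mixed derivative of $\nabla^l\det$ at $I$ in those directions. Cauchy's estimate on the polydisc of radius $1/(\delta\sqrt i)$ bounds this derivative by $C_l(\delta\sqrt i)^ie^{3i/2}$. Summing over $i\ge1$ gives

$$\Big\|\frac{\mathcal D(\cdot,I+E_1,\dots,I+E_{D-l})}{(D-l)!}-\nabla^l\det(I)\Big\|\le C_l\big(e^{C(\delta+\delta^2)}-1\big).\tag{A5}$$

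Next write $\mathbb E[\varpi_{11}\,zz^T\otimes zz^T]=M_{11}\otimes M_{11}+\mathcal C$. Since $\mathbb E\varpi_{11}=1$, the bilinear form $\mathcal C$ is unchanged when $zz^T$ is replaced by $zz^T-I$. Its operator norm is therefore at most $C\Lambda$.

Integrate out the $z_j$, using this decomposition at each of the $m=|J\cap J'|$ common indices. By (A5), the term of $e(J,J')$ without $\mathcal C$ is within $e^{C(\delta+\delta^2)}-1$ of one. The terms with $l\ge1$ factors $\mathcal C$ contribute at most

$$\binom ml(C\Lambda)^l\frac{(D-l)!^2C_l^2}{D!^2}e^{C(\delta+\delta^2)}=\frac{(m)_l}{(D)_l}(Ce\Lambda)^le^{C(\delta+\delta^2)}.$$

The average of $(m)_l$ is $(D)_l^2/(n)_l$, and $(D)_l/(n)_l\le(D/n)^l$. Summing the geometric series proves the lemma. □

Take all weights equal to one. By the Cauchy–Binet formula, $\det(\sum_jz_jz_j^T)/(n)_D$ has mean one and tends to one in $L^2$. Applying this to $(X,1)$ and $(Y,1)$ gives

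$$\operatorname{vol}(\mathcal W)/V\to1\quad\text{in probability}.\tag{A6}$$

Now let $\theta_1,\dots,\theta_n$ be i.i.d. uniform on $\mathbb T$ and independent of $\mathbf Z=(Z_1,\dots,Z_n)$. Define

$$F(x)=\sum_j\cos(\theta_j+x\cdot z_j),\qquad x=(a,b,\omega)\in\mathbb R^p\times\mathbb R^q\times\mathbb T.$$

Given $\mathbf Z$, this field is stationary. Let $\kappa$ be the standard Gaussian density on $\mathbb R^D$. Fix a smooth nondecreasing $\chi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. The smoothed signed density of critical points is

$$\rho(h)=\mathbb E\big[\kappa(\nabla F(0))\det(-\nabla^2F(0))\,\chi(F(0)-h)\,\big|\,\mathbf Z\big].$$

**Lemma A2.** *We have $\rho(h)/\rho_0(h)\to1$ in $L^2$, uniformly for $h\in[h_0/2,2h_0]$.*

**Proof.** We show that $\mathbb E\rho^2\sim\rho_0^2$ and $\mathbb E\rho\sim\rho_0$.

*Step 1. Fourier representation.* Let $(\lambda,s)$ correspond to $h$. Put $\zeta=\lambda+iy$ and $\hat\chi(\zeta)=\int\chi'(x)e^{-\zeta x}dx$. Fourier inversion of $\kappa$ and $\chi$, followed by the Cauchy–Binet formula, gives

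$$\rho(h)=\frac1{(2\pi)^{D+1}}\int_{\mathbb R^D}\int_{\mathbb R}T(\zeta,u)\,e^{-\zeta h-|u|^2/2}\,\frac{\hat\chi(\zeta)}\zeta\,dy\,du,$$

$$T(\zeta,u)=(\zeta/2)^D\sum_J\det(z_J)^2\prod_{j=1}^nf_{1_J(j)}(\zeta,u\cdot z_j).$$

Thus $\mathbb E\rho^2$ is an integral of $\mathbb E[TT']$, where $T'=T(\zeta',u')$ and $\zeta'=\lambda+iy'$.

*Step 2. Localisation.* By (A4), we can choose $\varepsilon$ with $d\log n\ll n\varepsilon\ll L$. Let $\Omega$ be the region where $y^2,y'^2,|u|^2,|u'|^2\le\varepsilon$.

The Bessel function $J_0$ satisfies $|J_0(x)|\le1-c\min(1,x^2)$, and $e^{\lambda\cos\theta}\ge1/2$. Hence

$$|f_0(\zeta,x)|\le G(\lambda,0)\big(1-c\min(1,x^2+y^2)\big),\qquad|\partial_\zeta f_0(\zeta,x)|\le G(\lambda,0).$$

By (C1) and the Paley–Zygmund inequality, $\mathbb E\min(1,(u\cdot z)^2+y^2)\ge c\min(1,|u|^2+y^2)$. Apply this to the at least $n-2D$ indices outside $J\cup J'$, and use Lemma A1 with unit weights. Outside $\Omega$, we obtain

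$$\mathbb E|TT'|\le2n^{2D}G(\lambda,0)^{2n}e^{-cn\varepsilon}.$$

Moreover, $\rho_0\ge n^{-O(d)}G(\lambda,0)^ne^{-\lambda h}$ and $|\hat\chi(\zeta)|\le C/(1+y^2)$. The complement of $\Omega$ therefore contributes at most $n^{O(d)}e^{-cn\varepsilon}\rho_0^2=o(\rho_0^2)$.

*Step 3. Comparison with Gaussian data.* Work on $\Omega$, and define

$$R_0(v)=\mathbb E\cos(v\cdot z)-e^{-|v|^2/2},\qquad R_1(v)=\mathbb E\big[\cos(v\cdot z)(|z|^2-D)\big].$$

We take $v=w_2u+w_2'u'$. The brackets $\langle\cdot\rangle$ denote the average over independent $w,w'$, each drawn from the circle or the disc with equal probability.

Insert the definition of $f_k$ and average over the signs of $w_2,w_2'$. This gives

$$m_{kk'}:=\mathbb E\big[f_k(\zeta,u\cdot z)f_{k'}(\zeta',u'\cdot z)\big]=G_k(\zeta,|u|^2)G_{k'}(\zeta',|u'|^2)\Big(1+O\big(\langle|R_0(v)|\rangle+(u\cdot u')^2\big)\Big).$$

All the numbers $m_{kk'}$ and $G_k$ tend uniformly to one.

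Apply Lemma A1 with $\varpi_{kk'}=f_kf_{k'}/m_{kk'}$. The function $f_k$ is even in $x$ and has a bounded second derivative. These weights therefore have standard deviation $O(|u|^2+|u'|^2)$. By (C3) and the definition of $R_1$, we may take

$$\delta=C\sqrt\Lambda\,(|u|^2+|u'|^2)+C\langle|R_1(v)|\rangle.$$

Put

$$\Theta=n\langle|R_0(v)|\rangle+n(u\cdot u')^2+\delta+\delta^2+n(|u|^2-s)^2+n(|u'|^2-s)^2.$$

It follows that

$$\mathbb E[TT']=(n)_D^2\,e^{\Psi(\zeta,|u|^2)+\Psi(\zeta',|u'|^2)}(1+\mathrm{err}),\qquad|\mathrm{err}|\le(1+o(1))e^{C\Theta}-1.$$

Let $\sigma^2=s/D\sim2/n$. By (A1), $\partial_\zeta^2\Psi=(1+o(1))n/2$, $\partial_\zeta\partial_s\Psi=O(n\lambda)$ and $\partial_s^2\Psi=O(n)$. Taylor's formula at the critical point gives

$$\Psi(\zeta,|u|^2)-\zeta h=\Psi(\lambda,s)-\lambda h+\frac D2-\frac{|u|^2}{2\sigma^2}-(1+o(1))\frac{ny^2}4+O\big(n(|u|^2-s)^2\big).$$

Also, $e^{-|u|^2/2}\hat\chi(\zeta)/\zeta\sim1/\lambda$ on $\Omega$. The resulting Gaussian integrals equal $(1+o(1))\rho_0^2$.

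It remains to prove that $\mathbb E_*e^{C\Theta}\to1$. Here $\mathbb E_*$ refers to independent $u,u'\sim N(0,\sigma^2I)$, conditioned on $|u|^2,|u'|^2\le\varepsilon$. The conditioning event has probability tending to one.

*Step 4. Second moments of the errors.* Fix $w,w'$; all bounds below are uniform in them. Before conditioning, $v\sim N(0,\sigma_v^2I)$ with $\sigma_v^2\le2\sigma^2$.

Integrating over $v$ replaces $\cos(v\cdot z)$ by $e^{-\sigma_v^2|z|^2/2}$. Expand around $|z|^2=D$ and use $\operatorname{Var}|z|^2\le C\Lambda D$. This gives

$$\mathbb ER_0(v)=O(\Lambda D/n^2),\qquad\mathbb ER_1(v)=O(\Lambda D/n).$$

The function $R_1$ is $C\sqrt{\Lambda D}$-Lipschitz, so $\mathbb ER_1^2\to0$ by the Gaussian Poincaré inequality.

With $g$ a standard Gaussian vector,

$$\nabla^2R_0(v)=-R_0(v)I+\mathbb E\big[(1-\cos v\cdot z)(zz^T-I)\big]-\mathbb E\big[(1-\cos v\cdot g)(gg^T-I)\big].$$

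This matrix has operator norm at most $C|v|^2$ and Frobenius norm at most $\sqrt D|R_0(v)|+C\sqrt\Lambda|v|^2$. Since $R_0$ is even, $\mathbb E\nabla R_0=0$. Two applications of the Poincaré inequality give

$$\operatorname{Var}R_0\le\frac Cn\mathbb E|\nabla R_0|^2\le\frac C{n^2}\Big(D\,\mathbb ER_0^2+\frac{\Lambda D^2}{n^2}\Big).$$

Consequently, $n^2\mathbb ER_0^2\to0$ and $n\mathbb E|\nabla R_0|^2\to0$.

*Step 5. Exponential moments.* Consider the functions

$$\sqrt n\,u\cdot u',\qquad\sqrt n(|u|^2-s),\qquad\sqrt\Lambda|u|^2,\qquad R_1(v),\qquad\sqrt n|\nabla R_0(v)|.$$

Each has second moment tending to zero. Each also has Lipschitz constant $o(\sqrt n)$ on the product of the two balls.

A Gaussian law conditioned on a convex set satisfies the logarithmic Sobolev inequality $\operatorname{Ent}f^2\le2\sigma^2\mathbb E_*|\nabla f|^2$. By the resulting concentration inequality [22], each listed function $f$ satisfies $\mathbb E_*e^{Af^2}\to1$ for every fixed $A$.

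The same logarithmic Sobolev inequality implies the Bobkov–Götze bound [18,19]

$$\mathbb E_*e^{f-\mathbb E_*f}\le\mathbb E_*e^{\sigma^2|\nabla f|^2}.$$

Taking $f=\pm AnR_0(v)$ shows that $\mathbb E_*e^{An|R_0(v)|}$ is bounded for every $A$. Since $nR_0\to0$ in probability, this expectation tends to one. Jensen's inequality for $\langle\cdot\rangle$ and Hölder's inequality now give $\mathbb E_*e^{C\Theta}\to1$.

This proves $\mathbb E\rho^2\sim\rho_0^2$. For the first moment, delete the primed variables and use (A5) with $l=0$ in place of Lemma A1. □

### Appendix A.3. The Maximum over One Cell

We use three elementary tools. Call an event *negligible* if its probability is at most $e^{-(1+c)L}$.

**Nets.** The event $\mathcal E=\{\frac12I\preceq\frac1n\sum_jz_jz_j^T\preceq2I\}$ fails with probability at most $2e^{-cn}$ [23]. On $\mathcal E$, the fields below and their first three derivatives are bounded by powers of $n$. A supremum over a set of dimension $O(d)$ and diameter $n^{O(1)}$ can thus be replaced, with error at most one, by a maximum over $e^{o(L)}$ points.

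**Chernoff's bound.** Let $W_j$ be i.i.d. with bounded sub-exponential norm, mean $O(1/n)$, and $2\mathbb EW_j^2\le v$. For fixed $a,v>0$,

$$\Pr\Big(\sum_jW_j\ge(a-o(1))h_0\Big)\le e^{-(a^2/v-o(1))L}.\tag{A7}$$

This follows by using the exponent $2ah_0/(nv)$, which tends to zero.

**Aperiodicity.** A variable with unit variance and bounded density cannot concentrate near an arithmetic progression of bounded spacing. Hence, by (C2), $\sup_{|\gamma|\ge a}|\phi(\gamma)|\le1-c(a)$ for every fixed $a>0$. Put $c_0=c(1)$.

Let $Q_j\subset\mathbb R^d$ be the centred cube of side $n^2+2j$. Write $Q=Q_0$, let $|Q|$ be its volume, and put $M_j=\max_{Q_j\times\mathbb T}F$. Represent the phases as $\theta_j=\xi_j+\eta_j$, with all $\xi_j,\eta_j$ independent and uniform. Define

$$A(a)=\sum_je^{i(\xi_j+a\cdot X_j)},\qquad B(b)=\sum_je^{i(\eta_j+b\cdot Y_j)},$$

$$H=\max_{(a,b)\in Q}\Big|\sum_je^{i(\theta_j+a\cdot X_j+b\cdot Y_j)}-\frac{A(a)B(b)}n\Big|.$$

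**Lemma A3.** *There is a constant $\delta_1>0$ with the following properties.*

1. *Uniformly for $|h/h_0-1|\le\delta_1$ and $|j|\le3$, the ratio $\Pr(M_j>h\mid\mathbf Z)/(2\pi|Q|\rho_0(h))$ tends to one in $L^1$.*
2. *If $h\sim h_0$, the symmetric difference of $\{H>h\}$ and $\{M_{-1}>h\}$ has probability $o(|Q|\rho_0(h))$.*

**Proof.** *Step 1. Shape of a high peak.* We find small constants $\tau,\delta_0>0$ such that, outside a negligible event, every $x\in Q_5\times\mathbb T$ with $F(x)\ge(1-\delta_0)h_0$ satisfies:

- (i) $-\nabla^2F\succeq\frac12h_0I$ on the ball of radius $2\tau$ around $x$;
- (ii) $F<(1-\delta_0)h_0$ at all points of $Q_5\times\mathbb T$ at distance at least $\tau$ from $x$.

For (i), fix $x$, a displacement $|y|\le3\tau$ and a unit vector $v$. Consider

$$W=\cos\theta-e_0\cos(\theta+y\cdot z)(v\cdot z)^2.$$

For small constants $\tau$ and $e_0$,

$$2\mathbb EW^2\le1-2e_0(1-C\tau^2)+Ce_0^2\le(1-3e_0/4)^2.$$

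A violation of (i) at $x+y$ in direction $v$ makes the corresponding sum at least $(1-\delta_0-e_0/2)h_0$. If $\delta_0<e_0/4$, then (A7) and a net show that this is negligible.

For (ii), take $W=\cos\theta+\cos(\theta+y\cdot z)$, where $y=(\gamma,\omega)$ has distance at least $\tau/2$ from zero. We have $\mathbb E\cos(y\cdot z)\le\min\{|\phi(\gamma)|,\cos\omega+|\gamma|\}\le1-c$, so $2\mathbb EW^2\le4-c$. A violation makes the sum at least $2(1-\delta_0)h_0$. This is negligible for small $\delta_0$.

Suppose (i) and (ii) hold and some such $x$ lies in $Q_4\times\mathbb T$. Then the maximiser $x^*$ of $F$ on $Q_5\times\mathbb T$ is a critical point within distance $\tau$ of $x$, and on this set

$$F(x')\le F(x^*)-\tfrac14h_0|x'-x^*|^2\quad\text{whenever }F(x')\ge(1-\delta_0)h_0.\tag{A8}$$

*Step 2. Counting the peak.* Let

$$\mathcal I_j(h)=\int_{Q_j\times\mathbb T}\kappa(\nabla F)\det(-\nabla^2F)\,\chi(F-h)\,dx.$$

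By stationarity, $\mathbb E[\mathcal I_j(h)\mid\mathbf Z]=2\pi|Q_j|\rho(h)$.

Take $\delta_1<\delta_0$, and assume (i) and (ii). The integrand is supported in one ball on which $F$ is strongly concave, so $\nabla F$ is injective there. A change of variables gives $0\le\mathcal I_j(h)\le1\{M_j>h\}$.

Conversely, suppose $M_j>h$. The image under $\nabla F$ of the ball of radius $\tau$ around $x^*$ contains $\{|y|^2\le h_0\}$. On the preimage of this set, strong concavity gives $F\ge F(x^*)-1$. Since $D=o(h_0)$, we obtain $\mathcal I_{j+1}(h-2)\ge1-o(1)$.

Every fixed moment of $|\mathcal I_j|$ is at most $n^{O(d)}$. By Hölder's inequality, the exceptional event contributes at most $e^{-(1+c)L}$. By (A2), this is $o(\rho_0(h))$ when $\delta_1$ is small. Lemma A2 now proves Part 1, since $|Q_j|\sim|Q|$.

*Step 3. The product term.* Write $x^*=(a^*,b^*,\omega^*)$, and put

$$\Upsilon_A=\sup_a\big\{|A(a)|^2/n-\tfrac14h_0|a-a^*|^2\big\}.$$

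Define $\Upsilon_B$ in the same way, and let $\Upsilon=(\Upsilon_A+\Upsilon_B)/2$.

Given $(\mathbf Z,\theta)$, the $\xi_j$ are i.i.d. uniform. On $\mathcal E$, symmetrisation and contraction [23] show that

$$n^{-1/2}\sup\{|A(a)|:|a-a^*|^2\le4k/h_0\}$$

has conditional mean at most $1+C\sqrt{kd/h_0}=1+o(\sqrt k)$. By McDiarmid's inequality, it exceeds its mean by $x$ with probability at most $e^{-x^2/2}$. If $\Upsilon_A>x$, its square exceeds $x+k-1$ for some integer $k\ge1$. Summing over $k$, and treating $B$ likewise, gives

$$\Pr(\Upsilon>x\mid\mathbf Z,\theta)\le Ce^{-cx}\quad\text{on }\mathcal E.\tag{A9}$$

By Hoeffding's inequality and a net, $|AB|/n\le CL=o(h_0)$ on $Q$ outside a negligible event. Discard the negligible events. If $H>h$, then (A8) gives $H\le M_1+\min(\Upsilon,CL)$. If $M_{-1}>h$, then $x^*\in Q\times\mathbb T$ and $H\ge M_{-1}-\Upsilon$.

Choose $s_0\to\infty$ with $\lambda s_0\to0$. The symmetric difference is covered by three events:

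- $M_1>h-s_0$ and $M_{-1}\le h+s_0$;
- $M_{-1}>h+s_0$ and $\Upsilon>s_0$;
- $s_0\le h-M_1\le\min(\Upsilon,CL)$.

The first is a difference of nested events with equivalent probabilities, by Part 1. By Part 1, (A2) and (A9), the other two have total probability at most

$$C|Q|\rho_0(h)\sum_{k\ge s_0-1}e^{\lambda k-ck}=o(|Q|\rho_0(h)).\qquad\square$$

### Appendix A.4. Proof of Theorem 1 for Large Windows

We prove (A3) under (A4). Put $h=nr_n\sim h_0$.

*Step 1. Creating random phases.* Let $\tilde Z_j=Z_j+\ell g_j$, where the $g_j$ are independent standard Gaussian vectors and $\ell=n^{-C_1}$. For a large constant $C_1$, (C2) gives $\mathrm{TV}(Z_j,\tilde Z_j)\le n^{-2}$. It therefore suffices to prove (A3) for the smoothed sample, whose quantities carry a tilde.

Put $R=n/\ell$. Then $|\tilde\phi|\le|\phi|$ everywhere, and $|\tilde\phi(\gamma)|\le e^{-cn^2}$ for $|\gamma|\ge R/4$. We work on $\mathcal E\cap\{\max_j|g_j|\le n\}$. Its complement has probability $O(e^{-cn})$, which can be ignored even in sums of $e^{O(L)}$ terms.

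Tile frequency space by the cells $\gamma+Q$, with $\gamma=(\alpha,\beta)\in n^2\mathbb Z^d$. Call a cell *regular* if $|\alpha|,|\beta|\ge R$. Assign to it the phases

$$\xi_j(\gamma)=\alpha\cdot\tilde X_j+n^{-3}\nu_{\gamma j},\qquad\eta_j(\gamma)=\beta\cdot\tilde Y_j+n^{-3}\nu'_{\gamma j},\qquad\theta_j(\gamma)=\xi_j(\gamma)+\eta_j(\gamma).$$

Here all $\nu,\nu'$ are independent, with a fixed smooth density supported in $[-1,1]$. Define $H(\gamma)$ and $M_{-1}(\gamma)$ from these phases and the unsmoothed sample $\mathbf Z$. For large $C_1$, the maximum of $n|\tilde\Delta_n|$ over the cell differs from $H(\gamma)$ by at most one.

For fixed $k$, call the centres $\gamma_1,\dots,\gamma_k$ *resonant* if $|\sum_im_i\gamma_i|<R$ for some nonzero $m\in\mathbb Z^k$ with $\|m\|_\infty\le n^4$.

For a nonresonant tuple, consider the Fourier coefficients of the law of $(\theta_j(\gamma_i))_{i\le k}$ given $\mathbf Z$. Those with $0<\|m\|_\infty\le n^4$ have modulus at most $e^{-n^2/2}$, because of $g_j$. The remaining nonzero-index coefficients have absolute sum $O(n^{-2})$, because the density of $\nu$ is smooth.

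Multiplying over $j$ shows that all $kn$ phases have conditional density $1+O(1/n)$, uniformly, with respect to the uniform law. The same holds for the $2n$ phases $(\xi_j,\eta_j)$ of one regular cell. It also holds for the $\eta_j$ alone when $|\beta|\ge R$.

*Step 2. Counting cells.* Let $\mathcal A^-$ consist of the regular cells meeting $(1-n^{-2})\mathcal W$, and let $\mathcal A^+$ consist of those contained in $(1+n^{-2})\mathcal W$. Since $|\tilde\Delta_n|$ is even, keep only one cell from each pair $\pm\gamma$. Both families depend only on $\mathbf Z$.

The sample covariances have spectra in $[1/2,2]$, and smoothing changes them by at most $n^{-3}$. Hence the cells of $\mathcal A^-$ lie in $\tilde{\mathcal W}$. Those of $\pm\mathcal A^+$ cover $\tilde{\mathcal W}$, except possibly the strips $\min(|\alpha|,|\beta|)\le2R$.

The strips occupy a fraction $O(R\sqrt d/t)=o(1)$ of the volume. By (A6), $\#\mathcal A^\pm\,|Q|/V\to1/2$ in probability. Let $\pi_n=\Pr(M_{-1}>h\mid\mathbf Z)$, computed with uniform phases. Lemma A3(1) and the identity $N_n(r_n)=\pi V\rho_0(h)$ give

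$$\#\mathcal A^\pm\,\pi_n\to\mu\quad\text{in probability}.\tag{A10}$$

Apply a union bound given $\mathbf Z$, on the event $\#\mathcal A^\pm|Q|\le V$, and use Lemma A3(2). With probability tending to one, the events $H(\gamma)>h$ and $M_{-1}(\gamma)>h$ agree for every cell in either family.

*Step 3. Poisson approximation.* Fix one family, and let $\mathcal N$ count its cells with $M_{-1}(\gamma)>h$. We compute the $k$-th factorial moment of $\mathcal N$ given $\mathbf Z$.

All centres lie in the ball of radius $2t$, which contains $e^{(1+o(1))L}$ centres. In a resonant $k$-tuple, choose a maximal nonresonant subtuple $\gamma_1,\dots,\gamma_m$, where $1\le m<k$. Every other centre satisfies a resonance relation with this subtuple, so it has only $n^{O(d)}$ possible values. There are thus at most $e^{(m+o(1))L}$ such tuples.

In particular, almost all $k$-tuples are nonresonant. By Step 1 and (A10), they contribute $\mu^k+o_P(1)$.

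Now take a resonant tuple of regular centres that are distinct up to sign. Let $\gamma_0$ be one of its centres outside the chosen subtuple. If all its cells are counted, there are net points $\gamma_i'\in\gamma_i+Q_{-1}$ and $\omega_i\in\mathbb T$ such that the sample sum of

$$W=\sum_{i=1}^m\cos(\gamma_i'\cdot\tilde Z+\omega_i)+c_0\cos(\gamma_0'\cdot\tilde Z+\omega_0)$$

is at least $(m+c_0-o(1))h_0$.

All $\gamma_i'$ have length at least $R/2$. By nonresonance, so do $\gamma_i'\pm\gamma_j'$ for distinct $i,j\ge1$. Consequently, at most one of the vectors $\gamma_0'\pm\gamma_i'$ is shorter than $R/4$. That vector has length at least $2$, because the shrunken cells are separated. Hence $\mathbb EW=O(1/n)$ and

$$2\mathbb EW^2\le m+c_0^2+2c_0(1-c_0)+o(1).$$

Since $(m+c_0)^2/(m+2c_0-c_0^2)\ge m+c_0^2$, the bound (A7) shows that the tuple is counted with probability at most $e^{-(m+c_0^2-o(1))L}$. Resonant tuples therefore contribute $o_P(1)$.

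All conditional factorial moments converge in probability to those of a Poisson variable with mean $\mu$. Bonferroni's inequalities give $\Pr(\mathcal N=0)\to e^{-\mu}$. The same holds with $h\pm1$ in place of $h$.

It remains to show that, with probability tending to one, $n|\tilde\Delta_n|\le h$ on the strips.

*Step 4. Reduction on the strips.* On $\{|\alpha|,|\beta|\le2R\}$, Hoeffding's inequality and a net give $\sup n|\tilde\Delta_n|=O_P(\sqrt{nd\log n})=o_P(h_0)$. By symmetry, it suffices to treat $|\alpha|\le2R<|\beta|$. Write

$$n\tilde\Delta_n(\gamma)=\sum_j\big(e^{i\alpha\cdot\tilde X_j}-\tilde\phi_n(\alpha,0)\big)e^{i\beta\cdot\tilde Y_j}.$$

Round $\alpha$ and $\tilde\phi_n(\alpha,0)$ to deterministic nets. By Hoeffding's inequality, with probability tending to one we need only consider $n^{O(p)}$ pairs $(\alpha,\hat\phi)$ with $|\hat\phi|\le1$ and

$$\vartheta:=|\hat\phi-\tilde\phi(\alpha,0)|\le C\sqrt{p\log n/n}.$$

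Cover the relevant $\beta$ by $q$-dimensional cells of side $n^2$, chosen from the $Y$-sample as in Step 2. Compare the volume of $\mathcal W$ with that of its projection. With probability tending to one, there are at most $n^{O(p)}t^{-p}V/|Q|$ such cells.

By Step 1, we may treat their phases as uniform, given $\mathbf Z$ and the $\tilde X_j$. Up to $O(1)$, the maximum over one cell is then stochastically bounded by the maximum on $Q\times\mathbb T$ of

$$F^w(x)=\Re\sum_jw_je^{i(\theta_j+x\cdot z_j)},\qquad w_j=1-\hat\phi\,e^{-i\alpha\cdot\tilde X_j}.$$

Here $z_j$ is formed from $Y_j$ and a fresh copy of $X_j$, so the original field is the slice $a=0$. The weights are independent of $(\theta,z)$. We will prove, for any $h\sim h_0$, that

$$\Pr(\max F^w>h)\le n^{O(p)}|Q|\rho_0(h).\tag{A11}$$

A union bound then gives a total probability of $n^{O(p)}t^{-p}\to0$, as required.

*Step 5. Proof of (A11).* Put $\varepsilon=|\hat\phi|$, and let $\varepsilon_0$ be a small constant. If $\varepsilon>\varepsilon_0$, then

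$$\mathbb E|w_j|^2=1-|\tilde\phi(\alpha,0)|^2+\vartheta^2\le1-\varepsilon_0^2/2.$$

By (A7) and a net, the event in (A11) is negligible.

Suppose $\varepsilon\le\varepsilon_0$. Rotate the weights so that $\bar w=\mathbb Ew_j>0$. Then $|\bar w-1+\varepsilon^2|\le\varepsilon\vartheta$. Put $P=F^w-\bar wF$.

Given $(\theta,z)$, the value $P(x)$ is a sum of independent centred terms bounded by $2\varepsilon$. Since $|\tilde\phi(\alpha,0)|\le1/2$ forces $|2\alpha|\ge1$, each term has variance at most

$$\tfrac12\varepsilon^2\big(1+|\tilde\phi(2\alpha,0)|\big)\le(1-c_0/2)\varepsilon^2.$$

Outside negligible events, $\sup|P|\le C\varepsilon_0h_0$ and $M_1\le(1+\delta_1)h_0$. For small $\varepsilon_0$, the event $\max F^w>h$ then forces $F>(1-\delta_1)h_0$ at a maximiser of $F^w$, so (A8) applies.

Let $S$ be the maximum of $|P(x)-P(x^*)|/(\varepsilon\sqrt n\,|x-x^*|)$ over a fine net, with $0/0=0$. On $\mathcal E$, Hoeffding's inequality gives $\Pr(S^2>C(d\log n+x)\mid\theta,z)\le e^{-x}$. Completing the square in (A8) gives

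$$h<\max F^w\le\bar wM_1+\Upsilon',\qquad\Upsilon'=P(x^*)+C\varepsilon^2nS^2/h_0+1.$$

We have $n\lambda^2\sim4L$ and $\lambda n/h_0=O(1)$. Apply Bernstein's moment generating function bound to $P(x^*)$, and use Hölder's inequality with an exponent close to one on that factor. For small $\varepsilon_0$, this gives

$$\mathbb E[e^{\lambda\Upsilon'/\bar w}\mid\theta,z]\le Ce^{(2-c_0/2)\varepsilon^2L}.$$

Split the range of $M_1$ into at most $n$ unit intervals. Lemma A3(1), (A2) and Markov's inequality bound the remaining probability by

$$Cn|Q|\rho_0(h)\exp\big\{-\lambda h(1/\bar w-1)+(2-c_0/2)\varepsilon^2L\big\}.$$

Finally, $\lambda h\sim2L$ and $1/\bar w-1\ge\varepsilon^2-\varepsilon\vartheta$. The exponent is at most

$$L(-c_0\varepsilon^2/4+3\varepsilon\vartheta)\le CL\vartheta^2=o(p\log n).$$

This proves (A11), and hence Theorem 1 under (A4). □

### Appendix A.5. Proof of Theorem 1 for the Remaining Windows

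By passing to subsequences, we may assume $t\le n^C$. Then (2) gives $L=t^{o(1)}=n^{o(1)}$. We compare the statistic with its value at the smaller sample size $m=\lceil L^{10}\rceil\le n$.

We have $\log t/\log m\to\infty$, $L=o(m)$ and $d^2=o(m)$. The case already proved therefore applies at sample size $m$. By Proposition 1(3), $N_k(x/\sqrt k)\sim N_\infty(x)$ for both $k=m$ and $k=n$.

*Step 1. Removing the whitening.* For $k\in\{m,n\}$, let $\bar U_k(t')=\sup_{|\gamma|<t'}\sqrt k|\Delta_k(\gamma)|$. The sample covariances differ from the identity by $O_P(\sqrt{d/k})=o_P(L^{-2})$ in operator norm [23]. With probability tending to one, the whitened window thus lies between the balls of radii $t(1\pm L^{-2})$, and each ball lies between correspondingly rescaled whitened windows.

Changing $t$ by a factor $1+O(L^{-2})$ multiplies $N_\infty$ by $1+o(1)$. Choose $x_0\sim\sqrt L$ with $N_\infty(x_0)=1$. For every $t'=t(1+O(L^{-2}))$, the proved case shows that $2\sqrt L(\bar U_m(t')-x_0)$ has a standard Gumbel limit. It suffices to transfer this limit to $\bar U_n(t')$.

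*Step 2. A net independent of the sample size.* Let $\mathbb G_k=\sqrt k(\phi_k-\phi)$. Under independence,

$$\sqrt k\Delta_k(\gamma)=S_k(\gamma)-k^{-1/2}\,\mathbb G_k(\alpha,0)\,\mathbb G_k(0,\beta),$$

$$S_k(\gamma)=\frac1{\sqrt k}\sum_{j\le k}\big(e^{i\alpha\cdot X_j}-\phi(\alpha,0)\big)\big(e^{i\beta\cdot Y_j}-\phi(0,\beta)\big).$$

Symmetrisation and contraction, applied to each partial derivative, give $\mathbb E\sup_{|\gamma|\le2t}|\nabla\mathbb G_k|\le Ctd^{3/2}=o(t^2)$. With probability tending to one, $\mathbb G_k$ and $S_k$ therefore have supremum and Lipschitz constant $O(t^3)$ on this ball.

Take a $t^{-4}$-net of $\{|\gamma|<t'\}\times\mathbb T$, which has $e^{O(L)}$ points. Hoeffding's inequality on the net gives $\sup|\mathbb G_k|=O_P(\sqrt L)$. Hence $\bar U_k(t')$ is the maximum of $\Re\,e^{i\omega}S_k(\gamma)$ over the net, up to an error $O_P(1/t+L/\sqrt k)=o_P(L^{-1/2})$.

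*Step 3. Lindeberg replacement.* The vector of net values is a normalised sum of $k$ i.i.d. centred vectors. Their coordinates are bounded by $4$, and their law does not depend on $k$.

Replace $\max_ix_i$ by $\mathcal M(x)=L^{-2}\log\sum_ie^{L^2x_i}$, with error $O(1/L)$. Let $f$ have three bounded derivatives. The absolute third partial derivatives of $f(2\sqrt L(\mathcal M(x)-x_0))$ sum to at most $CL^{9/2}$.

Replace the summands one at a time by Gaussian vectors with the same covariance. The expectation changes by $O(L^{9/2}/\sqrt k)=o(1)$. The resulting Gaussian sum has the same law for $k=m$ and $k=n$, so the two limits coincide. This proves (A3) and completes the proof of Theorem 1. □

## References

1. Daniušis, P.; Juneja, S.; Kuzma, L.; Marcinkevičius, V. Measuring statistical dependence via characteristic function IPM. *Entropy* **2025**, *27*, 1254.
2. Rudelson, M.; Vershynin, R. Small ball probabilities for linear images of high-dimensional distributions. *Int. Math. Res. Not.* **2015**, 9594–9617.
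3. Csörgő, S.; Totik, V. On how long interval is the empirical characteristic function uniformly consistent? *Acta Sci. Math. (Szeged)* **1983**, *45*, 141–149.
4. Csörgő, S. Testing for independence by the empirical characteristic function. *J. Multivar. Anal.* **1985**, *16*, 290–299.
5. Davis, R.A.; Mikosch, T. The maximum of the periodogram of a non-Gaussian sequence. *Ann. Probab.* **1999**, *27*, 522–536.
6. Baluev, R.V. Assessing the statistical significance of periodogram peaks. *Mon. Not. R. Astron. Soc.* **2008**, *385*, 1279–1285.
7. Shi, H.; Drton, M.; Han, F. Distribution-free consistent independence tests via center-outward ranks and signs. *J. Am. Stat. Assoc.* **2022**, *117*, 395–410.
8. Deb, N.; Sen, B. Multivariate rank-based distribution-free nonparametric testing using measure transportation. *J. Am. Stat. Assoc.* **2023**, *118*, 192–207.
9. Cai, Z.; Lei, J.; Roeder, K. Asymptotic distribution-free independence test for high dimension data. *arXiv* **2021**, arXiv:2110.07652.
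10. Zhu, C.; Zhang, X.; Yao, S.; Shao, X. Distance-based and RKHS-based dependence metrics in high dimension. *Ann. Stat.* **2020**, *48*, 3366–3394.
11. Gao, L.; Fan, Y.; Lv, J.; Shao, Q.-M. Asymptotic distributions of high-dimensional distance correlation inference. *Ann. Stat.* **2021**, *49*, 1999–2020.
12. Chernozhukov, V.; Chetverikov, D.; Koike, Y. Nearly optimal central limit theorem and bootstrap approximations in high dimensions. *Ann. Appl. Probab.* **2023**, *33*, 2374–2425.
13. Montanari, A.; Saeed, B. Topological trivialization in non-convex empirical risk minimization. *arXiv* **2026**, arXiv:2602.14969.
14. Maillard, A.; Bonnaire, T.; Biroli, G. Topological exploration of high-dimensional empirical risk landscapes: General approach, and applications to phase retrieval. *arXiv* **2026**, arXiv:2602.17779.
15. Montanari, A.; Saeed, B. Universality of empirical risk minimization. *arXiv* **2022**, arXiv:2202.08832.
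16. Subag, E.; Zeitouni, O. The extremal process of critical points of the pure $p$-spin spherical spin glass model. *Probab. Theory Relat. Fields* **2017**, *168*, 773–820.
17. Adler, R.J.; Taylor, J.E. *Random Fields and Geometry*; Springer: New York, NY, USA, 2007.
18. Bobkov, S.G.; Götze, F. Exponential integrability and transportation cost related to logarithmic Sobolev inequalities. *J. Funct. Anal.* **1999**, *163*, 1–28.
19. Bobkov, S.G.; Chistyakov, G.P.; Götze, F. Second-order concentration on the sphere. *Commun. Contemp. Math.* **2017**, *19*, 1650058.
20. Cook, N.A.; Nguyen, H.H. Universality of the minimum modulus for random trigonometric polynomials. *Discrete Anal.* **2021**, Paper No. 20.
21. Chatterjee, S. A simple invariance theorem. *arXiv* **2005**, arXiv:math/0508213.
22. Ledoux, M. *The Concentration of Measure Phenomenon*; American Mathematical Society: Providence, RI, USA, 2001.
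23. Vershynin, R. *High-Dimensional Probability*; Cambridge University Press: Cambridge, UK, 2018.
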